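# Evenly spaced sampling is generically optimal for $h_2$ output-feedback control at high rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuous-time linear plant of arbitrary order whose output is sampled, with nonsingular Gaussian noise, at times fixed in advance. We ask which times minimize the $h_2$ (LQG) cost at a given average rate. Under standard controllability and detectability assumptions, and for almost every state weight, we prove that evenly spaced sampling is exactly optimal at every sufficiently high rate. This holds both for an unconstrained input and with a zero-order hold. The comparison includes all aperiodic schedules, and every other periodic schedule is worse by an explicit margin. For an unconstrained input and a nonsingular disturbance covariance, optimality holds for all weights above a single threshold rate. At low rates the conclusion can fail.

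## I. Introduction

A digital controller normally reads a noisy output at evenly spaced times and holds its input between readings. On a shared processor or network, only the average rate may be prescribed, and one can ask whether another pattern would do better. Antunes and Hespanha [1] showed that it would not when the exact state of a discrete-time plant is sampled, the input is updated at every step, and the average interval is an integer. This paper treats the usual loop, with partial and noisy measurements, with or without a hold.

An exact state sample resets the estimation error. The $h_2$ cost then splits into one term per interval, and the convexity of that term settles the problem. A noisy output sample does not reset the error, which depends on all earlier intervals through a matrix Riccati equation. Evenly spaced sampling can then be suboptimal (Section V).

For continuous-time plants satisfying the assumptions of Section II, we prove the following.

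1. For almost every state weight there is $h_0>0$ such that, for all $h<h_0$, sampling with constant interval $h$ is optimal among all deterministic schedules with average interval at least $h$. It is the only optimal periodic schedule. This holds for an unconstrained input (Theorem 2) and with a zero-order hold (Theorem 4).
2. For the mean-square state error of the Kalman filter, the same conclusion needs no genericity condition (Theorem 2).
3. For filtering and for an unconstrained input, the required rate can be read from the Kalman–Bucy filter, up to a constant depending only on the order of the plant (Theorem 1). If the disturbance covariance is nonsingular, one threshold gives optimality for all weights (Theorem 3).

The proof stretches the periodic Riccati solution to fit each interval of a competing schedule and derives a dual lower bound from it. The bound has a positive term, quadratic in the deviations of the intervals, and an indefinite term of the same order that couples distant intervals. The main step is a small correction of the multiplier that cancels the second term. Three examples illustrate the results.

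Besides [1], the closest work is that of Mirkin [2], who proves optimality of uniform sampling for output feedback when the sampler and the hold are both free to be designed. The sensor may then process the output between transmissions. Balanced intervals are also obtained in [3] for scalar loops with intermittent state updates. For noisy point samples and quadratic costs, the exact results that we know concern scalar plants: Dance and Silander [4] prove optimality of threshold policies, and [5] treats a few measurements of a Brownian motion. For multivariable plants, Le Ny, Feron and Dahleh [6] obtain a convex lower bound that periodic switching approaches as its frequency tends to infinity. That bound does not identify the best schedule at a finite rate. Periodic schedules are known to approximate the optimum [7], and convexity in the sampling rate is studied in [8]. Nonuniform sampling can help in finite-horizon regulation [9] and in avoiding loss of observability [10].

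We borrow the convexity of the information form from [6]. The multiplier argument belongs to the family of dissipativity arguments used in economic control [11], and Lemma 2 uses an elementary form of Turán's power-sum inequality.

Section II formulates the problem. Sections III and IV treat the unconstrained input and the zero-order hold, Section V gives the examples, and Section VI concludes. The technical estimates are proved in the appendix.

## II. Problem formulation and problem statement

Consider the plant
$$dx=(Ax+Bu)\,dt+G\,dw,\qquad y_k=Cx(t_k)+v_k, \tag{1}$$
where $x\in\mathbb R^n$, $G\in\mathbb R^{n\times n}$, and $w$ is a standard Wiener process. The $v_k$ are zero-mean Gaussian with covariance $V>0$, and $x(0)$ is Gaussian with positive definite covariance. All these random elements are independent. Put
$$W=GG^\top,\qquad S=C^\top V^{-1}C,\qquad Y(t)=\int_0^te^{As}We^{A^\top s}ds .$$
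We assume that $(A,G)$ is controllable, $(A,C)$ is detectable and $C\ne0$. The covariance $V$ does not change with the sampling rate. We write $\langle X_1,X_2\rangle=\operatorname{tr}(X_1^\top X_2)$, $|X|$ for the Frobenius norm, and $\operatorname{sym}X=(X+X^\top)/2$.

A schedule $\mathcal T=(\tau_0,\tau_1,\dots)$ is a deterministic sequence of positive intervals, with $t_0=0$ and $t_{k+1}=t_k+\tau_k$. Let $\mathbb S_h$ be the set of schedules with $\liminf_N t_N/N\ge h$. The evenly spaced schedule $\mathcal T_h$ has $\tau_k=h$ for all $k$. We measure irregularity by
$$\mathcal I(\mathcal T)=\limsup_{N\to\infty}\frac h{t_N}\sum_{k<N}\psi(\tau_k/h),\qquad \psi(\theta)=\min\{|\theta-1|,(\theta-1)^2\}.$$
It is positive for every periodic schedule other than $\mathcal T_h$.

The $h_2$ cost of a controller is
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T(x^\top Qx+u^\top Ru)\,dt. \tag{2}$$
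For control we assume that $(A,B)$ is stabilizable, $B\ne0$, $Q\ge0$, $(A,Q)$ is detectable and $R>0$. A controller is admissible if $u(t)$ is a function of the samples taken up to time $t$, $\mathbb E|u|^2$ is locally integrable, and $\mathbb E|x(T)|^2=o(T)$. Let $J_2(\mathcal T)$ be the infimum of (2) over admissible controllers. Let $J_2^{\rm zoh}(\mathcal T)$ be the infimum over those that are constant on each $[t_k,t_{k+1})$.

Let $\Sigma(t)$ be the error covariance of the Kalman filter. Its inverse $\Omega$ satisfies
$$\dot\Omega=-(A^\top\Omega+\Omega A+\Omega W\Omega),\qquad \Omega(t_k)=\Omega(t_k^-)+S. \tag{3}$$
For a weight $Z=\Gamma\Gamma^\top\ge0$, the filtering cost is
$$J_F(\mathcal T)=\limsup_{T\to\infty}\frac1T\int_0^T\operatorname{tr}(Z\Sigma)\,dt .$$
The problem is to minimize $J_F$, $J_2$ and $J_2^{\rm zoh}$ over $\mathbb S_h$.

## III. Main results for $h_2$ control with an unconstrained input

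Let $P$ be the stabilizing solution of $A^\top P+PA+Q=PBR^{-1}B^\top P$, and let $K=-R^{-1}B^\top P$. In statements about control, $Z=K^\top RK$. We recall the separation principle.

**Proposition 1.** *For an admissible controller, (2) equals*
$$\operatorname{tr}(PW)+\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|R^{1/2}(u-Kx)|^2dt .$$
*Hence $J_2\ge\operatorname{tr}(PW)+J_F$, with equality if $\Sigma$ is bounded.*

*Proof.* Apply Itô's formula to $x^\top Px$. The expected integrand is at least $\operatorname{tr}(Z\Sigma)$, with equality for $u=K\hat x$, where $\hat x$ is the Kalman estimate. This controller is admissible when $\Sigma$ is bounded. ∎

Our conditions involve the Kalman–Bucy filter with the same information rate $\bar S=S/h$. Let $\Sigma_c>0$ be the stabilizing solution of
$$A\Sigma_c+\Sigma_cA^\top+W=\Sigma_c\bar S\Sigma_c. \tag{4}$$
Put $H=A+W\Sigma_c^{-1}$. By (4), $-H$ is similar to $(A-\Sigma_c\bar S)^\top$, so it is Hurwitz. Its spectral radius $\nu$ is the largest modulus of a filter pole. Let $b=\Sigma_c\Gamma$, let $\Pi_c$ solve $H\Pi_c+\Pi_cH^\top=bb^\top$, and define
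$$\sigma=\operatorname{tr}(Z\Sigma_c),\qquad \lambda=\operatorname{tr}(\bar S\Pi_c),\qquad \gamma=\operatorname{tr}(b^\top\bar Sb),$$
$$\alpha_W^2=\operatorname{tr}(\bar SW\bar S\Pi_c),\qquad \alpha^2=\alpha_W^2+\operatorname{tr}(b^\top\bar S\Sigma_c\bar Sb).$$
By Cauchy–Schwarz, $\gamma^2\le\alpha^2\sigma$. For each of the three costs $J$, we aim to prove
$$J(\mathcal T)\ \ge\ J(\mathcal T_h)+\frac{h^2\alpha^2}{10}\,\mathcal I(\mathcal T)\qquad\text{for all }\mathcal T\in\mathbb S_h, \tag{5}$$
with $J(\mathcal T_h)$ finite. When $\alpha>0$, this makes $\mathcal T_h$ the only optimal periodic schedule.

*Normalized units* are state coordinates in which $\Sigma_c=I$ and a time unit in which $\nu=1$. Passing to them replaces $h,\gamma,\alpha$ by $h\nu,\gamma/\nu,\alpha/\nu$ and preserves $\sigma$ and $\lambda$. Constants hidden in $\lesssim$ and $O(\cdot)$ never depend on $h$, the schedule or the horizon. In Lemma 1 and the auxiliary lemmas they depend only on $n$ and on the constants in the hypotheses.

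When $h\nu$ is small, (3) under $\mathcal T_h$ has an attracting periodic solution $\Omega_h(\varphi)=\Sigma_h(\varphi)^{-1}$, where $\varphi\in[0,h]$ is the time since the last sample (Lemma 4).

Fix a schedule and a horizon $T=t_N$. Cut every interval longer than $6h$ into $\lceil\tau_k/(6h)\rceil$ equal parts. This divides $[0,T)$ into pieces $[s_j,s_{j+1})$ of lengths $\theta_jh$, with $0<\theta_j\le6$. Let $\chi_j=1$ if $s_{j+1}$ is not a sampling time, and $\chi_j=0$ otherwise. Put $\mathcal D=\sum_j(\theta_j-1)^2$. Pieces of a cut interval have $\theta_j>3$, so
$$\sum_j(\theta_j-1+\chi_j)=\frac Th-N,\qquad \chi_j\le\frac{(\theta_j-1)^2}4,\qquad \mathcal D\ge\sum_{k<N}\psi(\tau_k/h). \tag{6}$$
On piece $j$, define
$$\theta(t)=\theta_j,\qquad \varphi(t)=(t-s_j)/\theta_j,\qquad \hat\Omega(t)=\Omega_h(\varphi(t)).$$
The key lemma compares $\Omega$ with this stretched periodic solution.

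**Lemma 1.** *In normalized units, suppose that one of the following holds:*

- *(a) $\gamma>0$ and $h\sqrt{\sigma\lambda}\le\varepsilon\gamma$;*
- *(b) $W>0$, $|G^{-1}HG|\lesssim1$, $\lambda\lesssim\alpha_W^2$, $h\le\varepsilon$ and $h\sqrt\lambda\le\varepsilon\alpha$.*

*Let $b_h$ be a $C^1$ function on $[0,h]$ with*
$$|b_h-b|\lesssim h\alpha,\qquad |\dot b_h-\bar Sb|\lesssim\varepsilon\alpha. \tag{7}$$
*If $\varepsilon$ is small enough, there are constants $\mu\ge h^2\alpha^2/7$ and $c$ with the following property. For every schedule and every $N$, there is a function $e$ such that $\hat b(t)=b_h(\varphi(t))+e(t)$ satisfies*
$$\int_0^T\langle\hat b\hat b^\top,\hat\Omega-\Omega\rangle dt\ \ge\ \mu(T-Nh)+\frac{h^3\alpha^2}9\mathcal D+2\int_0^T\langle ee^\top,\hat\Omega\rangle dt-c. \tag{8}$$
*Moreover, $b_h=\Sigma_h\Gamma$ satisfies (7).*

The proof is in the appendix. Inequality (8) keeps its form in the original units.

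**Theorem 1.** *For each $n$ there is $c_n>0$ such that, in the original units, the condition*
$$\gamma>0,\qquad h\nu^2\sqrt{\sigma\lambda}\le c_n\gamma \tag{9}$$
*implies (5) for $J_F$ and for $J_2$.*

*Proof.* Condition (9) is case (a) of Lemma 1 with $\varepsilon=c_n$. For any matrices $\tilde\Gamma$ and $\hat b$, completing a square gives
$$\operatorname{tr}(\tilde\Gamma^\top\Sigma\tilde\Gamma)\ \ge\ 2\langle\tilde\Gamma,\hat b\rangle-\langle\hat b\hat b^\top,\hat\Omega\rangle+\langle\hat b\hat b^\top,\hat\Omega-\Omega\rangle. \tag{10}$$
Take $\tilde\Gamma=\Gamma$ and $b_h=\Sigma_h\Gamma$. The first two terms on the right add up to $\operatorname{tr}(Z\Sigma_h(\varphi))-\langle ee^\top,\hat\Omega\rangle$. The mean of $\operatorname{tr}(Z\Sigma_h(\varphi))$ over each piece is $J_F(\mathcal T_h)$. Thus (8) gives
$$\int_0^T\operatorname{tr}(Z\Sigma)\,dt\ \ge\ TJ_F(\mathcal T_h)+\mu(T-Nh)+\frac{h^3\alpha^2}9\mathcal D-c .$$
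Divide by $T=t_N$, use (6), and let $N\to\infty$. This proves (5) for $J_F$, and Proposition 1 gives it for $J_2$. ∎

To see when (9) holds, we let $h$ tend to zero.

**Proposition 2.** *As $h\downarrow0$, $\Sigma_c$ decreases to a limit $\Sigma_0$, and $W_0:=A\Sigma_0+\Sigma_0A^\top+W\ge0$. Moreover:*

- *(i) $h\nu^2$ and $\sigma$ stay bounded, $\lambda\to0$, and $\gamma\to\operatorname{tr}(ZW_0)$.*
- *(ii) If $ZW_0\ne0$, then $\alpha\to\infty$.*
- *(iii) $ZW_0\ne0$ for every $Z>0$. With the other data fixed, it also holds for $Z=K^\top RK$ for Lebesgue-almost every $Q>0$.*

The proof is in the appendix. The number $\gamma$ is the quadratic variation rate of the analog LQG input, weighted by $R$. So $ZW_0\neq0$ says that this input remains rough as the measurement noise intensity vanishes.

**Theorem 2.** *If $ZW_0\neq0$, there is $h_0>0$ such that, for all $h<h_0$, (5) holds for $J_F$ and $J_2$, with $\alpha>0$. This covers the filtering cost for every $Z>0$ and the $h_2$ cost for almost every $Q>0$.*

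*Proof.* By Proposition 2, $\gamma$ has a positive limit and $h\nu^2\sqrt{\sigma\lambda}\to0$. Apply Theorem 1. ∎

No assumption is made on the relative degrees or zeros of the plant, or on the rank of $W$. When $W$ has full rank, the condition on the weight can be dropped.

**Theorem 3.** *If $W>0$, there is $h_0>0$, depending only on $(A,C,W,V)$, such that (5) holds for $J_F$ and $J_2$ for all $h<h_0$ and all weights.*

*Proof.* Choose $c_1>0$ with $SWS\ge c_1S$. In normalized units this reads $\bar SW\bar S\ge\kappa\bar S$, where $\kappa=c_1/(h\nu^2)$ is computed in the original units. By Proposition 2, $\kappa\gtrsim1$, so $\lambda\lesssim\alpha_W^2$.

The normalized matrices $G$ and $\bar S\neq0$ are bounded, by (15) below. Hence $\kappa\lesssim1$, which means that the original $\nu$ tends to infinity. Normalization divides $G^{-1}AG$ by $\nu$, so the normalized matrix $G^{-1}HG=G^{-1}AG+G^\top G$ is bounded.

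Case (b) of Lemma 1 therefore holds with $\varepsilon=O(h\nu)\to0$ and with constants independent of $Z$. Conclude as in Theorem 1. ∎

**Remark 1.** Since $Z$ is arbitrary in Theorem 3, the time-averaged error covariance of any schedule in $\mathbb S_h$, when it exists, dominates that of $\mathcal T_h$ in the positive semidefinite order.

## IV. Main results for $h_2$ control with a zero-order hold

With a hold, the control Riccati equation also depends on the schedule. We show that its effect on the lower bound is $O(h^3)\mathcal D$, which (8) absorbs because $\alpha\to\infty$.

**Theorem 4.** *If $ZW_0\ne0$, and hence for almost every $Q>0$, there is $h_0>0$ such that (5) holds for $J_2^{\rm zoh}$, with $\alpha>0$, for all $h<h_0$.*

*Proof.* We use the original units and let constants depend on the plant and the weights. Rescale $u$ so that $R=I$, and take $\Gamma=K^\top$. Let $A_K=A+BK$.

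*Step 1: one interval.* For $\xi(t)=e^{At}x+\int_0^te^{As}Bu\,ds$ and symmetric $\Delta$, define
$$q(x,u)=\frac1\tau\Big(\int_0^\tau|u-K\xi(t)|^2dt+\xi(\tau)^\top\Delta\xi(\tau)-x^\top\Delta x\Big).$$
Its coefficients are analytic in $(\tau,\Delta)$. By the midpoint rule they agree, up to $O(\tau^2+\tau|\Delta|)$, with those of
$$|u-K\xi(\tau/2)|^2+2x^\top\Delta(Ax+Bu).$$
Complete the square in the variable $(I-K\int_0^{\tau/2}e^{As}B\,ds)u$, using a symmetric square root. This gives $q=|Uu-\Phi^\top x|^2+x^\top fx$, where $U,\Phi,f$ are analytic near $(0,0)$, $U$ is invertible, and
$$\Phi=e^{A^\top\tau/2}\Gamma+O(\tau^2+|\Delta|),\qquad f=A_K^\top\Delta+\Delta A_K+O(\tau^2+\tau|\Delta|+|\Delta|^2). \tag{11}$$
Since $A_K$ is Hurwitz, the implicit function theorem gives $\Delta_h=O(h^2)$ with $f(h,\Delta_h)=0$.

For $r\in[0,1]$, put
$$\Gamma_r(\tau,\Delta)=e^{-A^\top r\tau}\Phi=\Gamma+(\tfrac12-r)\tau A^\top\Gamma+O(\tau^2+|\Delta|), \tag{12}$$
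and let $b_h(\varphi)=\Sigma_h(\varphi)\Gamma_{\varphi/h}(h,\Delta_h)$. By Lemma 4, in the norm $|\Sigma_c^{-1/2}\cdot|$, the function $b_h-\Sigma_h\Gamma$ is $O(h)$ and its derivative is $O(1)$. Hence Lemma 1(a) applies to this $b_h$ with
$$\varepsilon=\max\{h\nu^2\sqrt{\sigma\lambda}/\gamma,\ 1/\alpha\}\to0 .$$

*Step 2: the backward recursion.* Write $l_j=\theta_jh$. Starting from $\Delta_h$ at time $T$, define $\Delta_j=\Delta_{j+1}+l_jf(l_j,\Delta_{j+1})$. Let $\delta_j$ be the length of $\Delta_j-\Delta_h$ in a Euclidean norm for which $\Delta\mapsto A_K^\top\Delta+\Delta A_K$ is strictly dissipative. By (11), as long as $\delta_{j+1}\le h$,
$$\delta_j\le(1-c'l_j)\delta_{j+1}+O(l_jh^2|\theta_j-1|)$$
for some $c'>0$. Induction gives $\delta_j=O(h^2)$. Squaring by convexity and summing gives
$$\sum_jl_j\delta_{j+1}^2=O(h^5)\mathcal D. \tag{13}$$

*Step 3: the lower bound.* A held input is constant on each piece. Below, $U$, $\Phi$ and $\Gamma_r$ on piece $j$ are evaluated at $(l_j,\Delta_{j+1})$. Telescoping $\mathbb E[x(s_j)^\top\Delta_jx(s_j)]$ shows that $\mathbb E\int_0^T|u-Kx|^2dt$ equals
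$$\sum_j\Big(l_j\mathbb E|Uu(s_j)-\Phi^\top x(s_j)|^2+\int_0^{l_j}\operatorname{tr}(ZY(t))dt+\operatorname{tr}(\Delta_{j+1}Y(l_j))\Big)+o(T). \tag{14}$$
The expectation in (14) is at least
$$\operatorname{tr}(\Phi^\top\Sigma(s_j)\Phi)=\int_0^1\operatorname{tr}\big(\Gamma_r^\top[\Sigma(s_j+rl_j)-Y(rl_j)]\Gamma_r\big)dr .$$
Define
$$g(\tau,\Delta)=\frac{\operatorname{tr}(\Delta Y(\tau))}\tau+\int_0^1\Big(\langle Z-\Gamma_r\Gamma_r^\top,Y(r\tau)\rangle+2\langle\Gamma_r,b_h\rangle-\langle b_hb_h^\top,\Omega_h\rangle\Big)dr,$$
where $\Gamma_r=\Gamma_r(\tau,\Delta)$, and $b_h$ and $\Omega_h$ are evaluated at $rh$.

Under $\mathcal T_h$, the controller $u=U^{-1}\Phi^\top\hat x(t_k)$ has closed-loop matrix $I+hA_K+O(h^2)$. It is therefore admissible, and (14) gives
$$J_2^{\rm zoh}(\mathcal T_h)\le\operatorname{tr}(PW)+g(h,\Delta_h).$$

For a general schedule, apply (10) with $\tilde\Gamma=\Gamma_r$. Write $\Gamma'=\Gamma_r(l_j,\Delta_{j+1})-\Gamma_r(h,\Delta_h)$. In the first two terms on the right of (10), the part involving $e$ is
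$$2\langle\Gamma',e\rangle-\langle ee^\top,\hat\Omega\rangle\ \ge\ -2\langle ee^\top,\hat\Omega\rangle-O(|\Gamma'|^2).$$
By (13), $\int|\Gamma'|^2dt=O(h^3)\mathcal D$. So (8) bounds (14) from below by
$$\sum_jl_jg(l_j,\Delta_{j+1})+\mu(T-Nh)+h^3\big(\alpha^2/9-O(1)\big)\mathcal D-o(T).$$

*Step 4: the sum of the $g$ terms.* The first and second derivatives of $g$ are bounded uniformly in $h$. Since $\dot\Sigma_h=A\Sigma_h+\Sigma_hA^\top+W$ is bounded, $b_h$ varies by $O(h)$ over $[0,h]$. Together with (12) and $\int_0^1(\frac12-r)dr=0$, this gives $\partial_\tau g(h,\Delta_h)=O(h)$. Also $\partial_\tau f(h,\Delta_h)=O(h)$, by (11).

The operator $\partial_\Delta f$ has a bounded inverse. We can thus choose $X=O(1)$ so that $g+\langle X,f\rangle$ has zero derivative in $\Delta$ at $(h,\Delta_h)$. Its derivative in $\tau$ there is some $\eta=O(h)$. The sum $\sum_jl_j\langle X,f(l_j,\Delta_{j+1})\rangle$ telescopes and is bounded. Taylor's formula, (6) and (13) now give
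$$\sum_jl_jg(l_j,\Delta_{j+1})=Tg(h,\Delta_h)+\eta h(T-Nh)+O(h^3)\mathcal D+O(1).$$
Since $\alpha\to\infty$, for small $h$ we have $\mu+\eta h\ge0$ and $\alpha^2/9-O(1)\ge\alpha^2/10$. Divide by $T$, let $N\to\infty$, and use Proposition 1. ∎

## V. Examples

*Integrator.* Let $A=0$ and $C=W=Z=1$, so that $\alpha^2=\frac32(hV)^{-1/2}$. Alternate the intervals $h(1+\eta)$ and $h(1-\eta)$, with $0<\eta<1$. Then $\mathcal I=\eta^2$, and the fixed point of the scalar Riccati recursion gives
$$J_F=\sqrt{hV+\tfrac14h^2(1-\eta^2)}\ \frac{2V+h(1+\eta^2)}{\sqrt{(2V+h)^2-h^2\eta^2}} .$$
As $h\to0$, this exceeds $J_F(\mathcal T_h)$ by $(\frac14+o(1))h^2\alpha^2\eta^2$. So the margin in (5) has the right order, and $1/10$ cannot be replaced by a constant above $1/4$.

*Double integrator.* Let the disturbance be a force of unit intensity, and let the position be measured. Then
$$\nu=(hV)^{-1/4},\qquad \Sigma_c=\begin{bmatrix}\sqrt2\,\nu^{-3}&\nu^{-2}\\ \nu^{-2}&\sqrt2\,\nu^{-1}\end{bmatrix}.$$
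If $Z_{12}\ge0$, direct calculation gives $\nu\sigma\le\sqrt2\,\gamma$. Since $\lambda\le\sigma$ always, (9) holds whenever $h\nu\le c_2/\sqrt2$. It is thus enough to sample faster than a fixed multiple of the filter bandwidth.

*Oscillator.* Let $A=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, $C=[1\ \ 0]$, $W=Z=I$ and $h=\pi$. Under $\mathcal T_h$ the error variance of the second state grows linearly, so $J_F(\mathcal T_h)=\infty$. Alternating the intervals $\pi/2$ and $3\pi/2$ restores observability and gives a finite cost. This classical effect [10] shows that a condition on the rate is needed.

## VI. Conclusions

For continuous-time plants satisfying the assumptions of Section II, and for almost every state weight, evenly spaced sampling is exactly $h_2$-optimal among deterministic schedules at all sufficiently high rates, with or without a zero-order hold.

We have not computed the constants $c_n$. When $ZW_0=0$, we have no result for the zero-order hold, and for the unconstrained input we need either $W>0$ or condition (9). Noise-free output samples and the $h_\infty$ cost are not treated.

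## Appendix

### Proof of Proposition 2

The matrix $\Sigma_c$ is the least steady-state error covariance of a stable constant-gain observer with measurement noise intensity $hV$. For each gain, that covariance is affine and nondecreasing in $h$. So $\Sigma_c$ is nondecreasing and $\sigma$ is concave in $h$. By (4), $\Sigma_c\bar S\Sigma_c\to W_0$. Hence $W_0\ge0$, $\gamma\to\operatorname{tr}(ZW_0)$, $\Sigma_cS^{1/2}=O(\sqrt h)$ and $S\Sigma_0=0$.

(i) We have $\nu\le|A-\Sigma_c\bar S|=O(h^{-1/2})$. Differentiating (4) gives $\lambda=h\,d\sigma/dh$. By concavity, $\lambda\le\sigma(h)-\sigma(0^+)\to0$.

(ii) Since $S\Sigma_0=0$, we have $\gamma=\langle\bar Sb,(\Sigma_c-\Sigma_0)\Gamma\rangle$. Cauchy–Schwarz and $0\le\Sigma_c-\Sigma_0\le\Sigma_c$ give $\gamma^2\le\alpha^2\operatorname{tr}(Z(\Sigma_c-\Sigma_0))$. The last trace tends to zero.

(iii) If $W_0=0$, then $\Sigma_0=e^A\Sigma_0e^{A^\top}+Y(1)>0$, which forces $S=0$. So $W_0\ne0$, and the claim for $Z>0$ follows. For control, $ZW_0=0$ means $B^\top PW_0=0$, a nontrivial linear condition on the symmetric matrix $P$. The map $Q\mapsto P$ is analytic on the connected set $Q>0$ and has an invertible derivative. Thus $Q\mapsto B^\top PW_0$ is analytic and not identically zero, and its zero set is null. ∎

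### Auxiliary lemmas

From now on we use normalized units and take $h$ small. Equation (4) gives $H+H^\top=W+\bar S$, whose trace is at most $2n$. Since $|H|^2=\frac12|H+H^\top|^2-\operatorname{tr}(H^2)$,
$$|H|+|G|+|\bar S|\lesssim1. \tag{15}$$
Define $|X|_o^2=\int_0^\infty|\bar S^{1/2}e^{-Ht}X|^2dt$. The identity for $H+H^\top$ gives
$$|X|_o\le|X|,\qquad \int_0^\infty|e^{-Ht}G|^2dt\le n,\qquad \lambda=|b|_o^2\le|b|^2=\sigma .$$

The filter may have very slow modes. The next lemma lets us estimate without using their decay rate. We write $O(a)\Theta$ for a matrix $U\Theta$ with $|U|\lesssim a$.

**Lemma 2.** *There is $\Theta\in\mathbb R^{n\times n}$ such that $\bar S^{1/2}$, $\Theta H$ and $\Theta e^{-Ht}$ are all $O(1)\Theta$, uniformly in $t\ge0$, and*
$$|\Theta X|^2+\int_0^\infty|\Theta e^{-Ht}X|^2dt\lesssim|X|_o^2,\qquad \int_0^\infty|\Theta e^{-Ht}G|\,dt\lesssim1. \tag{16}$$

*Proof.* For a vector $x$, let $f(t)=\bar S^{1/2}e^{-Ht}x$ and $|x|_*=\sup_{t\ge0}|f(t)|$. John's ellipsoid theorem gives $\Theta$ with $|x|_*\le|\Theta x|\le\sqrt n\,|x|_*$. The claims about $\bar S^{1/2}$ and $\Theta e^{-Ht}$ follow at once.

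Each component of $f$ solves a monic linear differential equation of order $n$ whose coefficients are bounded by (15). By compactness of the coefficients and of the normalized initial data, $|\dot f(t)|\lesssim\max_{[t,t+1]}|f|$. Hence $|Hx|_*\lesssim|x|_*$, that is, $\Theta H=O(1)\Theta$. This also gives $\Theta=O(1)\Theta e^{-Ht}$ for $0\le t\le1$.

For $a>0$, the eigenvalues of $e^{-Ha}$ lie in the unit disc. The Cayley–Hamilton theorem therefore gives
$$|f(t)|\le\sum_{i=1}^n\binom ni|f(t-ia)|\qquad(na\le t).$$
Squaring and averaging over $0<a<t/(2n)$ yields $|f(t)|^2\lesssim\int_{t/2}^t|f(s)|^2s^{-1}ds$. Thus
$$|e^{-Ht}x|_*^2\lesssim\int_{t/2}^\infty|f(s)|^2s^{-1}ds .$$
Integrating in $t$ bounds the first integral in (16). The part of that integral over $[0,1]$ bounds $|\Theta X|^2$. Finally, apply Cauchy–Schwarz to $|\Theta e^{-2Ht}G|\le|\Theta e^{-Ht}|\,|e^{-Ht}G|$. ∎

Define two seminorms on $n\times n$ matrices:
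$$\|X\|=|\Theta X\Theta^\top|,\qquad \mathcal N(X)=\int_0^\infty\|e^{-Ht}Xe^{-H^\top t}\|\,dt .$$
Both are invariant under transposition. Lemma 2 gives
$$\|X\|+\mathcal N(HX)\lesssim\mathcal N(X),\quad \mathcal N(X_1X_2^\top)\lesssim|X_1||X_2|_o,\quad \mathcal N(GX_1X_2^\top)\lesssim|X_1||\Theta X_2|. \tag{17}$$
It also gives $|\Theta b|^2+|\Theta\Pi_c^{1/2}|^2\lesssim\lambda$, and hence $\alpha^2\lesssim\lambda$. If $U=O(h)\Theta$, then $\mathcal N(GUX)\lesssim h\|X\|$, so multiplication by $H+GU$ is bounded in both seminorms.

**Lemma 3.** *Let $U(t)=O(h)\Theta$ be piecewise continuous, and let $H_U=H+GU$. Then $\dot x=-H_Ux$ is exponentially stable, uniformly in $U$. If*
$$\dot X=H_UX+XH_U^\top-F,\qquad X(T)=0,$$
*then for $p=2$ and $p=\infty$ the $L^p[0,T]$ norm of $\|X\|+\|\dot X\|$ is $\lesssim$ that of $\mathcal N(F)$.*

*Proof.* Variation of constants bounds $|\Theta x|$ by an exponentially decaying term plus the convolution of $|\Theta x|$ with $O(h)|\Theta e^{-Ht}G|$. By (16), this kernel has integral below $1/2$, even after multiplication by $e^{at}$ for some small $a>0$. So $\Theta x$ decays exponentially, and then so does $x$. The decay constants may depend on $h$ and on the plant.

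On the quotient of $\mathbb R^{n\times n}$ by the kernel of $\mathcal N$, choose an Auerbach basis $X_i$. This means that $\mathcal N(X_i)=1$ and that the coordinates of any $X$ have modulus at most $\mathcal N(X)$. Put $k(t)=\sum_i\|e^{-Ht}X_ie^{-H^\top t}\|$. Then $\int k\le n^2$ and $\|e^{-Ht}Xe^{-H^\top t}\|\le k(t)\mathcal N(X)$. Variation of constants gives
$$\|X(t)\|\le\int_t^Tk(s-t)\big(\mathcal N(F(s))+O(h)\|X(s)\|\big)ds .$$
Young's convolution inequality bounds $\|X\|$. The differential equation gives $\|\dot X\|\lesssim\|X\|+\mathcal N(F)$. ∎

**Lemma 4.** *Under $\mathcal T_h$, (3) has an attracting periodic solution $\Omega_h=I+D$, where*
$$D=(h/2-\varphi)\bar S+D_2,\qquad G^\top D_2=O(h^2)\Theta,\qquad |D_2X|\lesssim h^2|X|_o .$$
*The function $S_h=-\dot\Omega_h$ has mean $\bar S$ over $[0,h]$, and $S_h=\bar S+\Theta^\top O(h)\Theta$.*

*Proof.* Let $p$ be the $h$-periodic extension of $h/2-\varphi$, and let $D=p\bar S+D_2$. Then $I+D$ solves (3) if $D_2$ is periodic and
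$$D_2(t)=-\int_0^\infty e^{-H^\top s}\big[p\,(H^\top\bar S+\bar SH)+DWD\big](t-s)\,e^{-Hs}ds. \tag{18}$$
Let $\mathcal N^*(M)=\sup\{\langle M,X\rangle:\mathcal N(X)\le1\}$. By (17), $\mathcal N^*(M)\le a$ implies $G^\top M=O(a)\Theta$ and $|MX|\lesssim a|X|_o$. In the other direction, if $M(s)=\Theta^\top O(a)\Theta$, then both $M(s)$ and $\int_0^\infty e^{-H^\top s}M(s)e^{-Hs}ds$ have $\mathcal N^*\lesssim a$.

The function $p$ has a periodic primitive of size $O(h^2)$. Integrating by parts, its term in (18) therefore has $\mathcal N^*\lesssim h^2$. The term $DWD$ contributes a bounded quadratic map of $D$ in the norm $\sup_t\mathcal N^*$. So (18) is a contraction on the continuous symmetric periodic functions with $\sup_t\mathcal N^*(D_2)\le h$, and its fixed point has $\mathcal N^*(D_2)\lesssim h^2$.

In particular, $\Omega_h=I+O(h)>0$. Since $Y(h)>0$, a positive definite fixed point of the sampled Riccati recursion is stabilizing and attracts every initial covariance [12, Ch. 4].

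Periodicity gives $\int_0^hS_h=S$. Put $\hat H=A+W\Omega_h=H+WD$. Differentiating (3) gives $S_h=\Psi^\top S_h(0)\Psi$, where $\dot\Psi=-\Psi\hat H$ and $\Psi(0)=I$. Here $\Psi=I+O(h)$. Since $\Theta\hat H=O(1)\Theta$, also $\Theta\Psi=\tilde\Psi\Theta$ with $\tilde\Psi=I+O(h)$.

Write $\bar S=\Theta^\top\tilde S\Theta$ with $\tilde S=O(1)$. The equation $h^{-1}\int_0^h\tilde\Psi^\top\tilde M\tilde\Psi=\tilde S$ has a solution $\tilde M=\tilde S+O(h)$. Both $\Theta^\top\tilde M\Theta$ and $S_h(0)$ solve $h^{-1}\int_0^h\Psi^\top M\Psi=\bar S$, whose solution is unique. This proves the last claim. ∎

Write $\mathcal LX=\hat HX+X\hat H^\top$. Since $G^\top D=O(h)\Theta$, Lemma 3 applies to $\hat H$.

**Lemma 5.** *Suppose that $h\lesssim\varepsilon$ and $h\sqrt\lambda\le\varepsilon\alpha$, with $\varepsilon$ small. Then $\Sigma_h\Gamma$ satisfies (7). For any $b_h$ satisfying (7), let $\Pi_h\ge0$ be the periodic solution of $\dot\Pi_h=\mathcal L\Pi_h-b_hb_h^\top$. Put $\Pi_0=\Pi_h(0)$ and $\Lambda=\Pi_h-\Pi_0$. Then*
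$$\|\Pi_h-\Pi_c\|\lesssim h\alpha\sqrt\lambda,\qquad \mathcal N(\Lambda)\lesssim h^2\alpha\sqrt\lambda,$$
$$m:=\int_0^h\langle\Lambda,S_h\rangle d\varphi=\big(\tfrac16+O(\varepsilon)\big)h^3\alpha^2 .$$

*Proof.* For $b_h=\Sigma_h\Gamma$, Lemma 4 gives
$$|b_h-b|=|\Sigma_hDb|\lesssim h\alpha+h^2\sqrt\lambda,\qquad \dot b_h=\Sigma_hS_hb_h=\bar Sb+O(h\sqrt\lambda).$$
This proves (7).

Now take any $b_h$ satisfying (7). The periodic solution exists by Lemma 3. The difference $X=\Pi_h-\Pi_c$ solves $\dot X=\mathcal LX-F_0$, where
$$F_0=b_hb_h^\top-bb^\top-2\operatorname{sym}(WD\Pi_c).$$
We have $|G^\top D\Pi_c^{1/2}|\lesssim h\alpha+h^2\sqrt\lambda\lesssim h\alpha$, so (17) gives $\mathcal N(F_0)\lesssim h\alpha\sqrt\lambda$. Lemma 3, with $T\to\infty$, proves the first estimate. Consequently,
$$|\Theta\Pi_h^{1/2}|^2\lesssim\lambda,\quad |G^\top\bar S\Pi_h^{1/2}|^2=\alpha_W^2+O(\varepsilon\alpha^2),\quad |G^\top(S_h-\bar S)\Pi_h^{1/2}|\lesssim\varepsilon\alpha. \tag{19}$$

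Differentiating the equation for $\Pi_h$ on $(0,h)$ gives
$$\ddot\Lambda=\mathcal L\dot\Lambda-F_1,\qquad F_1=2\operatorname{sym}(WS_h\Pi_h+\dot b_hb_h^\top).$$
By (7), (17) and (19),
$$\mathcal N(F_1)\lesssim\alpha\sqrt\lambda,\qquad \langle F_1,\bar S\rangle=(2+O(\varepsilon))\alpha^2 .$$
Since $\dot\Lambda$ has mean zero,
$$\sup\mathcal N(\dot\Lambda)\le\int_0^h\mathcal N(\ddot\Lambda)\,d\varphi\lesssim h\sup\mathcal N(\dot\Lambda)+h\alpha\sqrt\lambda .$$
Hence $\mathcal N(\dot\Lambda)\lesssim h\alpha\sqrt\lambda\le\varepsilon\alpha^2$, and the second estimate follows.

The function $\langle\Lambda,\bar S\rangle$ thus has second derivative $-(2+O(\varepsilon))\alpha^2$, and it vanishes at $0$ and $h$. It therefore equals $(1+O(\varepsilon))\alpha^2\varphi(h-\varphi)$. Integrate over $[0,h]$. Replacing $\bar S$ by $S_h$ changes the integral by $O(h^4\alpha\sqrt\lambda)=O(\varepsilon h^3\alpha^2)$. ∎

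### Proof of Lemma 1

In case (a), $\gamma\le\alpha\sqrt\sigma$ gives $h\sqrt\lambda\le\varepsilon\alpha$, and $0<\alpha\lesssim\sqrt\lambda$ then gives $h\lesssim\varepsilon$. So Lemma 5 applies in both cases, and it proves the last assertion of Lemma 1. Below, periodic quantities are evaluated at $\varphi(t)$.

*Step 1: a multiplier inequality.* Let $e(t)$ and $L(t)=O(h)\Theta$ be piecewise continuous, with $e$ bounded independently of the schedule and of $N$. They are chosen in Step 4. Let $\Pi$ solve
$$\dot\Pi=\mathcal L\Pi+2\operatorname{sym}(GL\Pi)-\hat b\hat b^\top,\qquad \Pi(T)=\Pi_0. \tag{20}$$
Then $\Pi\ge0$. By the stability in Lemma 3, $\Pi$ is bounded independently of the schedule and of $N$.

Put $E=\hat\Omega-\Omega$. It jumps by $\chi_jS$ at $s_{j+1}$. Inside each piece, (3) gives
$$\dot E=(1-1/\theta)S_h-\hat H^\top E-E\hat H+EWE .$$
Therefore
$$\frac d{dt}\langle\Pi,E\rangle=-\langle\hat b\hat b^\top,E\rangle+(1-1/\theta)\langle\Pi,S_h\rangle+|(G^\top E+L)\Pi^{1/2}|^2-|L\Pi^{1/2}|^2 .$$
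Integrate, drop the positive square, and use $\langle\Pi_0,E(T)\rangle\le\langle\Pi_0,\Omega_h(0)\rangle$. This yields
$$\int_0^T\langle\hat b\hat b^\top,E\rangle dt\ \ge\ \ell(\Pi)-\int_0^T|L\Pi^{1/2}|^2dt-c, \tag{21}$$
where $c$ is independent of the schedule and of $N$, and $\ell$ is the linear functional
$$\ell(X)=\sum_j\Big((\theta_j-1)\int_0^h\langle X(s_j+\theta_j\varphi),S_h(\varphi)\rangle d\varphi+\chi_j\langle X(s_{j+1}),S\rangle\Big).$$

If $\lambda=0$, then $\alpha=0$, $b_h=b$ and $\Theta\Pi_c=0$. Taking $e=0$ and $L=0$ gives $\Pi=\Pi_c$ and $\ell(\Pi)=0$, so (8) holds with $\mu=0$. Assume from now on that $\lambda>0$.

*Step 2: the main term.* The function $\Pi_0+\theta\Lambda$ is continuous, because $\Lambda(0)=\Lambda(h)=0$. Put $\mu=(\langle\Pi_0,S\rangle+m)/h$. By Lemma 5, $\mu\ge h^2\alpha^2/7$ for small $\varepsilon$. Using (6) and $\theta(\theta-1)=(\theta-1)+(\theta-1)^2$, we obtain
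$$\ell(\Pi_0+\theta\Lambda)=\mu(T-Nh)+m\sum_j\big((\theta_j-1)^2-\chi_j\big)\ \ge\ \mu(T-Nh)+\big(\tfrac18-O(\varepsilon)\big)h^3\alpha^2\mathcal D. \tag{22}$$

*Step 3: the coupling between intervals.* Let $\vartheta$ denote any nonnegative function, possibly different at each occurrence, with $\vartheta\lesssim1$ and $\int_0^T\vartheta^2dt\lesssim h\mathcal D$. An example is $|\theta-1|$. If $\bar\vartheta_j$ is its mean on piece $j$, then
$$\sum_j|\theta_j-1|\,\bar\vartheta_j\lesssim\mathcal D. \tag{23}$$
Indeed, each term with $\theta_j<1/2$ is $\lesssim(\theta_j-1)^2$. The others sum to at most $2h^{-1}\int|\theta-1|\vartheta\,dt$, and Cauchy–Schwarz applies.

For $e=0$ and $L=0$, the solution of (20) is $\Pi_0+\theta\Lambda+\rho$, where
$$\dot\rho=\mathcal L\rho+(\theta-1)\mathcal L\Lambda,\qquad \rho(T)=0 .$$
Put $\zeta=-\langle\rho,\bar S\rangle$. By Lemmas 3 and 5,
$$\|\rho\|+\|\dot\rho\|+|\zeta|+|\dot\zeta|\lesssim h^2\alpha\sqrt\lambda\,\vartheta. \tag{24}$$
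This bound is too weak to let (22) absorb $\ell(\rho)$, so we cancel the leading part of $\ell(\rho)$.

Let $M$ be a constant symmetric matrix with $\langle M,\bar S\rangle=1$ and $\|M\|\lesssim\varepsilon/h$. Put $\Xi=\rho+\zeta M$. Then
$$\langle\Xi,\bar S\rangle=0,\qquad \|\dot\Xi\|\lesssim\varepsilon h\alpha\sqrt\lambda\,\vartheta\le\varepsilon^2\alpha^2\vartheta .$$
The terms of $\ell(\Xi)$ containing $\chi_j$ vanish. Since $S_h-\bar S$ has mean zero, on piece $j$ we have
$$\int_0^h\langle\Xi,S_h\rangle d\varphi=\int_0^h\langle\Xi-\Xi(s_j),S_h-\bar S\rangle d\varphi=O(\varepsilon^2h^3\alpha^2\bar\vartheta_j).$$
By (23),
$$|\ell(\Xi)|\lesssim\varepsilon^2h^3\alpha^2\mathcal D. \tag{25}$$

*Step 4: realizing the correction.* We choose $M$, $e$ and $L$ so that the solution of (20) is
$$\Pi=\Pi_0+\theta\Lambda+\Xi+\rho_2,\qquad \dot\rho_2=\mathcal L\rho_2+2\operatorname{sym}(GL\rho_2)-F,\qquad \rho_2(T)=0,$$
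with
$$|e|\lesssim\varepsilon h\alpha\vartheta,\qquad \mathcal N(F)\lesssim\varepsilon h^2\alpha^2\vartheta. \tag{26}$$

In case (a), take
$$M=bb^\top/\gamma,\qquad e=(\zeta\hat Hb-\tfrac12\dot\zeta b)/\gamma,\qquad L=0 .$$
Then $\langle M,\bar S\rangle=1$ and $\|M\|\lesssim\lambda/\gamma\le\varepsilon/h$. By (24),
$$|e|\lesssim h^2\alpha\sqrt{\sigma\lambda}\,\vartheta/\gamma\le\varepsilon h\alpha\vartheta .$$
We have $\zeta\mathcal LM-\dot\zeta M=2\operatorname{sym}(eb^\top)$. Substitution in (20) therefore gives
$$F=2\operatorname{sym}\big(e(b_h-b)^\top\big)+ee^\top. \tag{27}$$
Now (7) and (17) give (26).

In case (b), $\alpha_W^2$, $\alpha^2$ and $\lambda$ are comparable. Put
$$L_0=\frac{G^\top\bar S}{2\alpha_W^2},\qquad L_1=G^{-1}HGL_0-L_0H,\qquad M=2\operatorname{sym}(GL_0\Pi_c).$$
Then $\langle M,\bar S\rangle=1$, $\|M\|\lesssim1$, and $L_0,L_1=O(1/\lambda)\Theta$. The Lyapunov equation for $\Pi_c$ gives
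$$HM+MH^\top=2\operatorname{sym}(GL_1\Pi_c+GL_0bb^\top).$$
Take $e=\zeta GL_0b$ and $L=\dot\zeta L_0-\zeta L_1$. By (24), $|e|\lesssim h^2\alpha\vartheta$ and $L=O(h^2\vartheta)\Theta$. Substitution in (20) shows that $F$ is the expression (27) minus
$$2\zeta\operatorname{sym}(WDM)+2\operatorname{sym}\big(GL(\Pi_0+\theta\Lambda+\Xi-\Pi_c)\big).$$
By (17), (24) and Lemma 5, both additional terms have $\mathcal N\lesssim h^3\lambda\vartheta$. So (26) holds again.

*Step 5: conclusion.* Lemma 3 and (26) give $\|\rho_2\|+\|\dot\rho_2\|\lesssim\varepsilon h^2\alpha^2\vartheta$. A piece has length at most $6h\le1$, so the maximum of $\|\rho_2\|$ on it is at most the mean of $\|\rho_2\|+\|\dot\rho_2\|$. Using $\chi_j\le|\theta_j-1|$ and (23), we get
$$|\ell(\rho_2)|\lesssim\varepsilon h^3\alpha^2\mathcal D .$$
In case (a), $L=0$. In case (b), $L=O(h^2\vartheta)\Theta$ and $\|\Pi\|\lesssim\lambda\lesssim\alpha^2$. In both cases, (26) then gives
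$$\int_0^T\big(|L\Pi^{1/2}|^2+2\langle ee^\top,\hat\Omega\rangle\big)dt\lesssim\varepsilon^2h^3\alpha^2\mathcal D .$$
Insert these two bounds, (22) and (25) into (21). The coefficient of $h^3\alpha^2\mathcal D$ is $\frac18-O(\varepsilon)$, which is at least $\frac19$ for small $\varepsilon$. This proves (8). ∎
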